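# How Fast Can Latent Variables Be Recovered? The Cost of Prior Symmetry in Piecewise Affine Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model with a Gaussian mixture prior and an injective piecewise affine decoder determines its latent variables up to an affine map. The optimal rate at which they can be learned from data has remained open. We determine it for bi-Lipschitz decoders, with no separation or minimum-weight condition on the prior. For noiseless observations and latent dimension at least three, the minimax rate is exactly $(\log n/n)^{1/3}$, and maximum likelihood attains it. The slow rate is caused by symmetry. The prior is always recovered at the parametric rate, up to logarithms, and so are the latent variables when the prior has finitely many affine symmetries. Both parametric rates survive known additive noise of any fixed size. Under noise, every prior still admits a polynomial rate, but for the standard Gaussian prior its exponent must tend to zero as the number of affine pieces grows. The proofs combine restriction inequalities for Gaussian mixtures, a rigidity argument across thin regions, and a differential equation for the Fourier transform of the model.

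## 1 Introduction

Deep generative models represent an observation as the image of a latent vector under a *decoder*. In many variational autoencoders the decoder is a ReLU network, hence piecewise affine, and the prior is a Gaussian or a Gaussian mixture. Kivva et al. [9] proved that such models are identifiable. If the decoder is injective, the law of the data determines both the prior and the decoder up to an affine change of latent coordinates.

**From identifiability to latent recovery.** That theorem concerns the exact law of the data. Its authors leave open the finite-sample question of how many observations bring the likelihood maximizer close to the truth. Their proof uses analytic continuation from one affine piece and supplies no modulus of continuity. Buchholz and Schölkopf [3] argue that the conclusion may be fragile, because piecewise affine maps can approximate nonlinear maps that preserve the prior.

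**Problem setup.** We observe independent copies $X_1,\dots,X_n$ of
$$X=f(Z)+\xi,\qquad Z\sim P .$$
The unknown prior $P$ is a mixture of at most $k$ Gaussians on $\mathbb R^d$. The unknown decoder $f:\mathbb R^d\to\mathbb R^D$ is bi-Lipschitz and has at most $N$ affine pieces. The noise $\xi$ is independent of $Z$, has a known law, and may be zero.

The target is the inverse of $f$, up to the unavoidable affine map. For $G:\mathbb R^D\to\mathbb R^d$ and $0<\delta\le1/2$, define
$$\mathrm{err}_\delta(G)=\inf\Big\{t:\ \mathbb P\big(|A(G(f(Z)))-Z|>t\big)\le\delta\ \text{ for some affine }A:\mathbb R^d\to\mathbb R^d\Big\}.$$
This is the accuracy of the best linear readout on all but a fraction $\delta$ of the population.

**Why symmetry matters.** Suppose that the prior is invariant under rotations about an axis. A decoder can rotate one half of the latent space by a small angle $r$, fix the other half, and join them across a wall of thickness $r$. The density changes only inside the wall, by a relative amount of order $r$. The squared Hellinger distance is then of order $r^3$, although a constant fraction of the latent vectors have moved by order $r$. It is not evident whether several interacting walls can do worse.

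> **Question:** *At what rate can the latent variables be recovered, and how does it depend on the prior and on the noise?*

### 1.1 Related literature

**Identifiability of generative models.** Unrestricted nonlinear decoders are not identifiable [6]. Auxiliary variables restore identifiability [8], and Lyu and Fu [11] give a finite-sample analysis in that setting. Without auxiliary variables, the results of Kivva et al. [9] and Wu [16] for piecewise affine decoders hold at the population level. Cui and Xu [4] obtain approximate identifiability as the number of outputs grows.

**Approximate identifiability.** Buchholz and Schölkopf [3] and Nelson et al. [13] bound the recovery error by the distance of the decoder from an isometry. These bounds do not decrease with the sample size. Position-dependent rotations are a classical source of nonidentifiability [6], and their piecewise linear approximations appear in [3]. Our lower bounds concentrate such a rotation in a thin wall.

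**Inverse bounds and restriction inequalities.** Remez-type inequalities bound a function by its values on a subset [2, 12]. For mixtures of experts, Nguyen et al. [14] apply them on the joint regions of the true and fitted models, and control small regions by their probability. We use the same decomposition. Our sharp exponent also requires information from regions of vanishing probability, and a single affine map valid on all regions. The passage from local to global near-isometry goes back to John [7]. Our moment bound is related to moment inversion for piecewise solutions of differential equations [1] and to differential systems for Gaussian integrals over polyhedra [10]. The estimator under noise is a denoised method of moments [17].

### 1.2 Contributions and main findings

1. **The noiseless minimax rate is $(\log n/n)^{1/3}$.** We bound the latent error by the Hellinger distance to the power $2/3$, uniformly over Gaussian mixture priors (Theorem 4.1). Maximum likelihood therefore attains this rate, with a constant polynomial in $N/\delta$ and independent of $D$ (Theorem 5.1). For $d\ge3$ the lower bound matches, including the logarithm (Theorem 6.1).

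2. **Finite symmetry gives the parametric rate, even under noise.** The prior is always recovered at rate $n^{-1/2}$ up to logarithms. So are the latent variables if the prior has finitely many symmetries (Theorems 5.1 and 5.2). Deconvolution costs no power of $n$ for these targets.

3. **Under noise, the standard Gaussian prior can be arbitrarily costly.** Every prior admits a rate $n^{-\alpha_N}$ with $\alpha_N>0$. For the standard Gaussian prior with $d\ge3$, no positive exponent is valid for all $N$ (Theorem 6.2).

**Table 1.** Rates for a fixed model class. The notation $\tilde O$ hides powers of $\log n$.

| Target | No noise | Gaussian noise |
|---|---|---|
| Prior, in total variation | $\tilde O(n^{-1/2})$ | $\tilde O(n^{-1/2})$ |
| Latent variables, finite symmetry | $\tilde O(n^{-1/2})$ | $\tilde O(n^{-1/2})$ |
| Latent variables, worst case, $d\ge3$ | $\Theta((\log n/n)^{1/3})$ | $O(n^{-\alpha_N})$, and necessarily $\alpha_N\to0$ |

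**Organization.** Section 2 fixes the model class. Sections 3 and 4 state the deterministic inverse bounds, Section 5 derives the rates, and Section 6 gives lower bounds. Section 7 discusses limitations. All proofs are in the appendices.

## 2 Notation and Universal Assumptions

### 2.1 Notation

We write $B_R$ for the centered ball of radius $R$ and $|E|$ for the volume of a set. For two models $(P,f)$ and $(Q,g)$, the prior densities are $p,q$, and the noiseless laws are $\mu=f_\#P$ and $\nu=g_\#Q$. The Hellinger distance $H$ and the total variation distance $\mathrm{TV}$ take values in $[0,1]$, so $\mathrm{TV}\le\sqrt2H$.

For an integer $m\ge1$, let $\|\mu-\nu\|_{-m}$ be the supremum of $|\int\psi\,d(\mu-\nu)|$ over functions $\psi$ supported in some unit ball whose derivatives of orders $0,\dots,m$ have operator norm at most one. This weak distance is at most $2\,\mathrm{TV}(\mu,\nu)$.

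### 2.2 Universal assumptions

Fix $L\ge2$. All true and fitted models satisfy the following two conditions.

**Assumption 2.1 (Prior).** The prior has at most $k$ Gaussian components, with means in $B_L$ and covariance eigenvalues in $[1/L,L]$.

Components may be arbitrarily close, and weights may be arbitrarily small.

**Assumption 2.2 (Decoder).** We have $|f(0)|\le L$ and $|z-z'|/L\le|f(z)-f(z')|\le L|z-z'|$. The space $\mathbb R^d$ is a union of at most $N$ closed convex polyhedra with nonempty disjoint interiors, called *pieces*, on each of which $f$ is affine.

Each piece has fewer than $N$ facets, and its size and shape are unrestricted. An *encoder* of $g$ is an $L$-Lipschitz map $g^-:\mathbb R^D\to\mathbb R^d$ with $g^-\circ g=\mathrm{id}$. Kirszbraun's theorem provides one.

**Definition 2.3 (Finite symmetry).** The prior $P$ has *finite symmetry* if only finitely many affine maps preserve it.

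This holds if two components have covariances for which $\Sigma_1^{-1}\Sigma_2$ has distinct eigenvalues. Indeed, a symmetry permutes the components, and at most $2^d$ affine maps preserve both of these. Finite symmetry is thus generic when $k\ge2$.

## 3 Inverse Bounds in Weak Distances

We first show that closeness against smooth test functions already controls the latent structure.

**Theorem 3.1 (Weak inverse bound).** There is $a=a(d,k,L,m)$ with the following property. If $\|\mu-\nu\|_{-m}\le\varepsilon$ with $0<\varepsilon\le1$, and $g^-$ is an encoder of $g$, then there is an invertible affine map $A$ such that:

1. $\mathrm{TV}(P,A_\#Q)\le(2N)^a\varepsilon$.
2. $\sup_{z\in B_R}|A(g^-(f(z)))-z|\le(Ne^{R^2})^a\varepsilon^{1/a}$ for every $R\ge1$.
3. If $P$ has finite symmetry, then $\mathrm{err}_\delta(g^-)\le C_P(N/\delta)^a\varepsilon$, where $C_P$ depends only on $P,d,k,L,m$.

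Appendix B.1 contains the proof. The next result shows that finitely many moments control a weak distance almost linearly.

**Theorem 3.2 (Moments control the weak distance).** There are $m$ and $C$, depending only on $d,D,k,L,N$, with the following property. If all moments of $\mu$ and $\nu$ of degree at most $m$ differ by at most $\eta\in(0,1/2]$, then
$$\|\mu-\nu\|_{-m}\le C\eta\log^m(1/\eta).$$

This is proved in Appendix B.2. The bound remains valid as pieces shrink, facets become parallel, or components collide.

## 4 Inverse Bounds in Hellinger and Total Variation Distance

For symmetric priors, Theorem 3.1 gives only a small power of the distance. In stronger distances we identify the best power.

**Theorem 4.1 (Sharp inverse bound).** There is $a=a(d,k,L)$ such that, for all pairs of models and every encoder $g^-$,
$$\mathrm{err}_\delta(g^-)\le(N/\delta)^a\min\big\{H(\mu,\nu)^{2/3},\ \mathrm{TV}(\mu,\nu)^{1/2}\big\}.$$

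The proof is in Appendix C. Neither exponent depends on $N$ or $k$, so no arrangement of walls has a worse exponent than a single wall. Both exponents are optimal for $d\ge3$ (Appendix E.1).

## 5 From Inverse Bounds to Statistical Rates

### 5.1 Maximum likelihood without noise

The likelihood of $(Q,g)$ is its density with respect to $d$-dimensional Hausdorff measure. It equals $q(w)/\mathrm{Jac}\,g(w)$ at $g(w)$ when $w$ is interior to a piece, and zero elsewhere. Let $(\hat P,\hat f)$ be a measurably chosen model whose log-likelihood is within one of the supremum, and let $\hat f^-$ be an encoder of $\hat f$.

**Theorem 5.1 (Likelihood rates).** Suppose $\xi=0$ and $n\ge2$. There is $a=a(d,k,L)$ such that, with probability at least $1-1/n$,
$$\mathrm{err}_\delta(\hat f^-)\le(N/\delta)^a\Big(\frac{\log n}{n}\Big)^{1/3},\qquad \inf_{A\text{ affine}}\mathrm{TV}(P,A_\#\hat P)\le(2N)^a\Big(\frac{\log n}{n}\Big)^{1/2}.$$
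If $P$ has finite symmetry, then also $\mathrm{err}_\delta(\hat f^-)\le C_P(N/\delta)^a(\log n/n)^{1/2}$.

### 5.2 Moment estimation under noise

Suppose that all moments of $\xi$ are finite. For each multi-index $\beta$, solving a triangular system gives a polynomial $T_\beta$ with $\mathbb ET_\beta(x+\xi)=x^\beta$. With $m$ from Theorem 3.2, let $(\hat P,\hat f)$ minimize, to within $n^{-1/2}$,
$$\max_{|\beta|\le m}\Big|\int x^\beta\,d(g_\#Q)-\frac1n\sum_{i=1}^nT_\beta(X_i)\Big|.$$

**Theorem 5.2 (Rates under noise).** Fix the model class, $\delta$, and the noise law. There are $C,\alpha_N>0$ such that, with probability tending to one uniformly over the class,
$$\mathrm{err}_\delta(\hat f^-)\le Cn^{-\alpha_N},\qquad \inf_{A\text{ affine}}\mathrm{TV}(P,A_\#\hat P)\le Cn^{-1/2}\log^Cn .$$
If $P$ has finite symmetry, then also $\mathrm{err}_\delta(\hat f^-)\le CC_P\,n^{-1/2}\log^Cn$.

Both theorems are proved in Appendix D.

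## 6 Lower Bounds for the Standard Gaussian Prior

In this section $d\ge3$, $\delta\le1/10$, and the prior is known to be standard Gaussian. An estimator may output any measurable map $\hat G:\mathbb R^D\to\mathbb R^d$.

**Theorem 6.1 (No noise).** If $\xi=0$ and $N\ge10$, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\hat G}\ \sup_f\ \mathbb P\big\{\mathrm{err}_\delta(\hat G)\ge c(\log n/n)^{1/3}\big\}\ge\tfrac12 .$$

Together with Theorem 5.1, this determines the minimax rate. The logarithm is the price of not knowing where the wall is.

**Theorem 6.2 (Gaussian noise).** Let $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. If $m\ge2$ is an integer and $N\ge10^{2^m}$, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\hat G}\ \sup_f\ \mathbb P\big\{\mathrm{err}_\delta(\hat G)\ge cn^{-3/m}\big\}\ge\tfrac12 .$$

Appendix E proves both bounds. Noise allows the effects of neighboring walls on the density to cancel while their rotations accumulate.

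## 7 Discussion

Exact identifiability holds equally for the standard Gaussian prior and for a generic Gaussian mixture. Statistically, the two behave very differently. The generic mixture gives nearly parametric recovery with or without noise. The standard Gaussian, in dimension at least three, gives a cube-root rate without noise and arbitrarily slow polynomial rates with it. This is a quantitative reason to prefer latent models without continuous symmetries.

The sharpness established here concerns the sample size. We have not optimized the dependence on $d$, $k$ or $N$, and the constants under noise are very large. We do not determine the minimax rate for $d=2$ or the best exponent $\alpha_N$. Noninjective decoders, unknown noise laws, and efficient computation are also outside our results.

---

# Appendices

In Appendices A, B.1 and C, constants $c,C>0$ depend only on $d,k,L,m$. For a radius $R\ge1$, put
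$$K=Ne^{R^2},\qquad x\lesssim y\iff x\le K^Cy .$$
Multiplying $R$ by a constant does not change this relation. A quantity is *small* if it is at most $K^{-C}$ for a sufficiently large $C$. We repeatedly use that $p\gtrsim1$ on $B_R$. We also use that the points of a convex subset of $B_R$ lying within distance $s$ of its boundary have volume at most $CR^{d-1}s$.

## A Restriction Inequalities for Gaussian Mixtures

**Lemma A.1 (Annihilation).** Let $y_1,\dots,y_M$ be smooth functions on $\mathbb R$, and let $\lambda_1,\dots,\lambda_M$ be affine. Suppose each $(\partial-\lambda_j)y_j$ is a linear combination of the $y_i$ with $i>j$. Then every linear combination of the $y_j$ is annihilated by
$$(\partial-\lambda_M)^{2^{M-1}}\cdots(\partial-\lambda_2)^2(\partial-\lambda_1).$$

*Proof.* Consider $\sum_{i\ge j}\pi_iy_i$ with polynomials $\pi_i$ of degree below $2^{j-1}$. Applying $\partial-\lambda_j$ replaces $\pi_j$ by $\pi_j'$ and raises the maximal degree by at most one. After $2^{j-1}$ applications, $y_j$ has disappeared and all degrees are below $2^j$. Induct on $j$. ∎

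Call $F=\sum_{j=1}^{2k}c_je^{Q_j}$ *admissible* if the $Q_j$ are real quadratic polynomials with $\|\nabla^2Q_j\|\le C$ and $|\nabla Q_j(0)|\le CR$. The real coefficients $c_j$ are arbitrary. Put $\ell=4^k-1$.

**Lemma A.2 (Restriction).** Let $F$ be admissible.

1. Let $\Omega\subset B_R$ be a convex body or a segment, and let $E\subset\Omega$ have relative measure $\kappa>0$. Then $\sup_\Omega|F|\lesssim\kappa^{-\ell}\,\mathrm{avg}_E|F|$.
2. On a segment $I\subset B_R$ with direction $e$, we have $\sup_I|\partial_e^jF|\lesssim|I|^{-j}\sup_I|F|$ for $j\le\max(m,\ell)$.
3. If $\nabla^2Q_j\preceq-cI$ for all $j$, then $|F(z)|\lesssim e^{-c|z|^2/4}\sup_{B_R}|F|$ on all of $\mathbb R^d$.

*Proof.* **Step 1: Segments.** Parametrize $I$ at speed $1/R$, so that its parameter length is $T\le2R^2$. Apply Lemma A.1 with $y_j=e^{Q_j}$ and $\lambda_j=Q_j'$. This gives $F^{(\ell)}=\sum_{i<\ell}b_iF^{(i)}$, where the polynomials $b_i$ and their derivatives are bounded by $C$ on $I$.

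Suppose first that $T\le T_0$, a small constant, and put $X=\max_{j<\ell}T^j\sup_I|F^{(j)}|$. Choose $\ell$ points of $E$ at mutual distances at least $\kappa T/(2\ell)$, and let $\pi$ be the Lagrange interpolant of $F$ at them. For $j<\ell$, Lagrange's formula and Rolle's theorem give
$$T^j|\pi^{(j)}|\le C\kappa^{-\ell}\sup_E|F|,\qquad T^j|(F-\pi)^{(j)}|\le T^\ell\sup_I|F^{(\ell)}|\le CTX .$$
If $CT_0\le1/2$, it follows that $X\le C\kappa^{-\ell}\sup_E|F|$.

For $T>T_0$, split $I$ into $\lceil T/T_0\rceil$ equal parts. In one of them $E$ has relative measure at least $\kappa$. Grönwall's inequality extends the estimate from that part to $I$, at a cost $e^{CT}\lesssim1$. Taking $E=I$ proves (2), where higher derivatives are obtained by differentiating the equation.

**Step 2: Convex bodies.** Use polar coordinates centered at a maximizer of $|F|$ on $\Omega$, as in [2]. Some chord from that point meets $E$ in relative length at least $\kappa/d$. Step 1 gives $\sup_\Omega|F|\lesssim\kappa^{-\ell}\sup_E|F|$. To prove (1), apply this to the part of $E$ on which $|F|\le2\,\mathrm{avg}_E|F|$.

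**Step 3: Tails.** On a ray from the origin, at unit speed, let $F_0=F,F_1,\dots,F_\ell=0$ result from applying the factors of Lemma A.1 one at a time. Then $F_i'=\lambda_{(i)}F_i+F_{i+1}$ with $\lambda_{(i)}(t)\le CR-ct$. The vector $v=(F_i)_{i<\ell}$ therefore satisfies $|v(t)|\le|v(0)|e^{CRt-ct^2/2}$. By (2), $|v(0)|\lesssim\sup_{B_R}|F|$, which proves (3). ∎

Parts (1) and (2), with polarization, also give $\|F\|_{C^m(B_R)}\lesssim\sup_{B_R}|F|$.

## B Proofs for Results in Section 3

### B.1 Proof of Theorem 3.1

After affine changes of coordinates, which only enlarge $L$, both priors have mean zero and identity covariance. Put $h=g^-\circ f$ and $\tilde h=f^-\circ g$, where $f^-$ is an encoder of $f$. Both maps are $L^2$-Lipschitz and send $B_R$ into $B_{CR}$.

The map $A$ of the theorem will be orthogonal in these coordinates. Each assertion is trivial unless $\varepsilon$ is small at the radius concerned, so we assume that it is.

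**Step 1: Joint regions.** For $z\in B_R$, let $s=\min\{1,\mathrm{dist}(f(z),g(\mathbb R^d))\}$. A bump of radius $s$ and height $cs^m$ at $f(z)$ shows that $s^{m+d}\lesssim\varepsilon$. Thus some $w$ satisfies $|f(z)-g(w)|\le\omega$, where $\omega=K^C\varepsilon^{1/(m+d)}$. Since $|h(z)-w|$ and $|\tilde h(w)-z|$ are at most $L\omega$,
$$|\tilde h(h(z))-z|\le C\omega\quad\text{on }B_R. \tag{B.1}$$

Let $U_i$ and $V_j$ be the pieces of $f$ and $g$, with affine maps $f_i$ and $g_j$. The ball $B_R$ is covered by the at most $N^2$ convex *regions*
$$\Omega_{ij}=\{z\in U_i\cap B_R:\ \mathrm{dist}(f(z),g(V_j))\le\omega\}.$$
Decompose $x\in\mathbb R^D$ as $g_j(\pi_jx)+\pi_j^\perp x$, where $g_j(\pi_jx)$ is its orthogonal projection onto the flat $g_j(\mathbb R^d)$. Put $A_{ij}=\pi_j\circ f_i$. On $\Omega_{ij}$ we may take $w\in V_j$ above, so
$$|h(z)-A_{ij}z|\le2L\omega,\qquad \mathrm{dist}(A_{ij}z,V_j)\le L\omega,\qquad|\pi_j^\perp f(z)|\le\omega. \tag{B.2}$$

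**Step 2: Inversion on one region.** Suppose that $\Omega_{ij}$ contains a ball $B(z_0,s)$ with $C_1\omega\le s\le1$, where $C_1$ is a large constant. Put $a_1=2m+d+2d\ell$. We claim that some orthogonal matrix $O$ satisfies
$$\sup_{B_R}|A_{ij}-O|+\sup_{B(z_0,s/2)}|h-O|+\|p-q\circ O\|_1\lesssim s^{-a_1}\varepsilon. \tag{B.3}$$

By (B.2), the linear part of $\pi_j^\perp f_i$ has norm at most $\omega/s\le1/(2L)$. Hence $A_{ij}$ is $2L^2$-bi-Lipschitz, and $|A_{ij}(0)|\le CR$. The image of $B(z_0,s)$ lies within $L\omega$ of the convex set $V_j$. So $V_j$ contains the $s/(8L^2)$-neighborhood of $A_{ij}(B(z_0,s/2))$.

Since $f$ and $g$ are bi-Lipschitz, the ambient ball $B(f(z_0),cs)$ has its $f$-preimage in $U_i$ and its $g$-preimage in $V_j$. Let $\chi$ be a smooth radial cutoff for this ball, equal to one on its concentric half.

Let $\varphi$ be supported in $B(z_0,c's)$, with $c'$ sufficiently small, and let $e\in\mathbb R^D$ be a unit vector. Test $\mu-\nu$ against
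$$\psi(x)=\chi(x)\varphi(A_{ij}^{-1}\pi_jx)\qquad\text{and}\qquad\psi(x)\langle e,\pi_j^\perp x\rangle .$$
With $q_{ij}=|\det\nabla A_{ij}|\,q\circ A_{ij}$, this yields
$$\Big|\int\varphi\,(p-q_{ij})\Big|+\Big|\int\varphi\,p\,\langle e,\pi_j^\perp f_i\rangle\Big|\le Cs^{-m}\|\varphi\|_{C^m}\,\varepsilon. \tag{B.4}$$

The function $F=p-q_{ij}$ is admissible. Put $M=\sup_{B_R}|F|$ and take $\varphi=\chi_0F$, where $\chi_0\ge0$ is a cutoff for $B(z_0,c's)$. Lemma A.2 gives $\|\varphi\|_{C^m}\lesssim s^{-m}M$ and $\int\chi_0F^2\gtrsim s^{d+2d\ell}M^2$. Thus $M\lesssim s^{-a_1}\varepsilon$.

The same calculation for the affine function $\langle e,\pi_j^\perp f_i\rangle$ gives $\sup_{B_R}|\pi_j^\perp f_i|\lesssim s^{-a_1}\varepsilon$. On $B(z_0,s/2)$ we have $A_{ij}z\in V_j$, and so $|h(z)-A_{ij}z|\le L|\pi_j^\perp f(z)|\lesssim s^{-a_1}\varepsilon$.

By Lemma A.2(3), the first two moments of $p$ and $q_{ij}$ differ by $\lesssim s^{-a_1}\varepsilon$. Write $A_{ij}^{-1}w=Bw+b$. Then $q_{ij}$ has mean $b$ and second moment $BB^\top+bb^\top$. Since $|b|\lesssim1$, we obtain $|b|+\|BB^\top-I\|\lesssim s^{-a_1}\varepsilon$. Polar decomposition supplies an orthogonal $O$ this close to $A_{ij}$. Moreover, $\|q_{ij}-q\circ O\|_1$ is at most $C$ times the distance between the coefficients of $A_{ij}$ and $O$. This proves (B.3).

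**Step 3: The prior.** At radius $R=1$, some region has volume at least $c/N^2$ and therefore contains a ball of radius $c/N^2$. Apply (B.3) there, and rotate the coordinates of $(Q,g)$ so that the resulting $O$ is the identity. This choice is made once and serves for all radii. With $u=h-\mathrm{id}$, we obtain a ball $B_*\subset B_1$ of radius at least $c/N^2$ such that
$$\|p-q\|_1+\sup_{B_*}|u|\le(2N)^C\varepsilon. \tag{B.5}$$
This proves (1).

**Step 4: One map on all regions.** Put $s=\varepsilon^{1/(2a_1)}$ and $\lambda=s^{1/(d+1)}$, and form the regions in $B_{R+1}$. On each region containing a ball of radius $s$, (B.2) and (B.3) show that $h$ is within $K^Cs$ of an orthogonal map. The remaining regions have total volume $\lesssim s$.

Fix $y,z\in B_R$ and translate the segment $[y,z]$ by a uniform vector in $B_\lambda$. By Fubini's theorem, some translate meets the remaining regions in length $\lesssim s/\lambda^d=\lambda$. Cut it into at most $2N^2$ subsegments, each lying in one region, and sum the increments of $h$. We get
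$$|h(z)-h(y)|\le|z-y|+K^C\lambda .$$
The same inequality for $\tilde h$ on $B_{CR}$, together with (B.1), gives the reverse bound.

By (B.5), it follows that $\big||h(z)-y|^2-|z-y|^2\big|\lesssim\lambda$ for all $y\in B_*$. The expression inside the absolute value is affine in $y$, with gradient $-2u(z)$. Consequently,
$$\sup_{B_R}|u|\lesssim\varepsilon^\alpha,\qquad\alpha=\frac1{2a_1(d+1)}. \tag{B.6}$$
This proves (2).

**Step 5: Finite symmetry.** For skew-symmetric $W$, we have $p\circ e^W-p=\langle\nabla p,Wz\rangle+O(\|W\|^2)$ in $L^1$. The linear term is nonzero for $W\ne0$, since otherwise every $e^{tW}$ would preserve $P$. Hence there is $\beta_P\in(0,1]$ such that, for orthogonal $O$,
$$\|p\circ O-p\|_1\ge\beta_P\|O-I\|\quad\text{whenever }\|O-I\|\le\beta_P .$$

Take $R=C\sqrt{\log(2/\delta)}$, so that $K\le(N/\delta)^C$, and take $s=K^{-C}$. With $P$-probability at least $1-\delta$, the point $z$ is the center of a ball of radius $s$ inside some region. The corresponding $O$ satisfies $\|O-I\|\lesssim\varepsilon^\alpha$ by (B.3) and (B.6), and $\|p\circ O-p\|_1\lesssim\varepsilon$ by (B.3) and (B.5).

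If $K^C\varepsilon^\alpha\le\beta_P$, then $\|O-I\|\lesssim\varepsilon/\beta_P$, so $|u(z)|\lesssim\varepsilon/\beta_P$. Otherwise (3) holds trivially with $C_P=\beta_P^{-1/\alpha}$. ∎

### B.2 Proof of Theorem 3.2

Here constants may also depend on $D$ and $N$. Restrict both priors to $[-R,R]^d$, with $R=C\sqrt{\log(1/\eta)}$. This changes $\mu$, $\nu$ and their moments of degree at most $m$ by at most $\eta$. Let $\Lambda$ be the difference of the truncated pushforwards, and fix a unit vector $e\in\mathbb R^D$.

**Step 1: A triangular system.** Consider a truncated piece of either decoder, say with affine map $f_i$, and a Gaussian component $\phi$ of the corresponding prior. Put $\zeta=\langle e,f_i\rangle$. For each face $T$ of the truncated piece, including the piece itself, define
$$y_T(t)=\int_Te^{\mathrm it\zeta}\phi ,$$
using the surface measure of $T$.

On the affine hull of $T$, the function $\phi$ is proportional to a Gaussian density with some center $z_T$ and covariance $\Sigma_T$. Put $w=\Sigma_T\nabla\zeta$ and $v_T=\langle w,\nabla\zeta\rangle$. Since $T$ lies in the cube, $|\zeta(z_T)|\le CR$, and also $0\le v_T\le C$. We have
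$$\partial_w(e^{\mathrm it\zeta}\phi)=\big(\mathrm itv_T-\zeta+\zeta(z_T)\big)e^{\mathrm it\zeta}\phi .$$
By the divergence theorem, $(\partial-\lambda_T)y_T$ is a linear combination of the $y_{T'}$ over the facets $T'$ of $T$, where $\lambda_T(t)=\mathrm i\zeta(z_T)-v_Tt$. For a vertex, this combination is zero.

**Step 2: Polynomial growth.** Order all these functions by decreasing dimension of the face. Their number is bounded, and $F_0(t)=\int e^{\mathrm it\langle e,x\rangle}d\Lambda(x)$ is a linear combination of them. Lemma A.1 gives a chain $F_{j+1}=(\partial-\lambda_{(j)})F_j$ that ends in $F_{\ell_1}=0$, where $\ell_1$ depends only on $d,k,N$.

The derivatives of $F_0$ at zero are, up to powers of $\mathrm i$, moments of $\Lambda$. Hence $|F_j(0)|\le CR^{\ell_1}\eta$. For $t\ge0$ we have $\mathrm{Re}\,\lambda_{(j)}\le0$, so
$$|F_j(t)|\le|F_j(0)|+\int_0^t|F_{j+1}|.$$
It follows that $|\hat\Lambda(v)|\le CR^{\ell_1}\eta(1+|v|)^{\ell_1}$ for all $v\in\mathbb R^D$. Every test function satisfies $|\hat\psi(v)|\le C(1+|v|)^{-m}$. Fourier inversion with $m=\ell_1+D+1$ completes the proof. ∎

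## C Proofs for Results in Section 4

Let $\rho>0$ be any upper bound for $\min\{H^{2/3},\mathrm{TV}^{1/2}\}$, and take $R=C\sqrt{\log(2/\delta)}$. We may assume that $\rho$ is small. Apply Appendix B.1 with $m=1$ and $\varepsilon=3\rho^{3/2}\ge2\,\mathrm{TV}$, and keep its coordinates. By (B.5), (B.6) and Lemma A.2,
$$\theta_*:=\sup_{B_{3R}}|u|\lesssim\rho^\alpha,\qquad\|p-q\|_{C^1(B_R)}\lesssim\varepsilon. \tag{C.1}$$

Let $S=\{z:f(z)\in g(\mathbb R^d)\}$. The map $h$ is injective on $S$. Since $P(S^c)\le\mathrm{TV}$, we have $|B_{3R}\setminus S|\lesssim\varepsilon$.

A *cell* is a set $\Gamma=\{z\in U_i\cap B_R:f(z)\in g(V_j)\}$ with nonempty interior. The cells are convex and cover $B_R\cap S$ up to a null set. On $\Gamma\subset\Omega_{ij}$ we have $h=A_{ij}$, and the measures $\mu,\nu$ pull back through $f$ to the densities $p,q_{ij}$. Thus $\int_\Gamma|p-q_{ij}|$ is at most $2\,\mathrm{TV}$. By Cauchy–Schwarz, it is also at most $2H^2+CH|\Gamma|^{1/2}$. In either case,
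$$\int_\Gamma|p-q_{ij}|\le C\big(\rho^2+\rho^{3/2}|\Gamma|^{1/2}\big). \tag{C.2}$$

By John's ellipsoid theorem, each cell contains a rectangular box $T$ and is contained in the dilate of $T$ by $d^{3/2}$ about its center. Let the half side lengths be $r_1\le\dots\le r_d$, with axes $e_1,\dots,e_d$. Call $r_1$ the *thickness* and $r_2$ the *breadth* of the cell. When $d=1$, set the breadth equal to one.

### C.1 Displacement across a thin cell

**Lemma C.1.** Let $\Gamma$ have thickness $r$ and breadth at least $b\in(0,1]$. Put $\theta=\sup_\Gamma|u|$, and let $J$ be the gradient of $u$ on $\Gamma$. Then
$$r\|J\|\lesssim b^{-C}(\rho+r\theta).$$

*Proof.* Since $\|J\|\le C$, we may assume $r>\rho$. Note that $|\Gamma|\ge rb^{d-1}$.

**Step 1: Orientation.** Suppose that $\Delta:=\det(I+J)<0$. Since $\theta_*\le1/2$, the Lipschitz map $h$ on $B_{3R}$ has degree one at every point of $h(\Gamma)$. For almost every such point, the signs of the Jacobian at its preimages sum to one [5]. There is therefore a second preimage, which lies outside $S$ by injectivity. Hence $|\Gamma|\le C|h(B_{3R}\setminus S)|\lesssim\varepsilon$. This gives $r\lesssim b^{1-d}\rho$, and the claim follows. From now on, $\Delta>0$.

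**Step 2: The density equation.** Put $\kappa=b^{-d}(\rho/r+\theta)$. Lemma A.2(1) and (C.2) give $\sup_\Gamma|p-q_{ij}|\lesssim b^{1-d}\rho$. Applying Lemma A.2(2) to the segments of $T$ parallel to $e_1$, we obtain
$$|p-q_{ij}|+|\partial_{e_1}(p-q_{ij})|\lesssim\kappa\quad\text{on }T.$$
Here $q_{ij}=\Delta\,q(z+u)$ and $\partial_{e_1}q_{ij}=\Delta\langle\nabla q(z+u),e_1+Je_1\rangle$. By (C.1), $q(z+u)$ and $\nabla q(z+u)$ differ from $p(z)$ and $\nabla p(z)$ by $\lesssim\kappa$. Therefore
$$|\Delta-1|\lesssim\kappa,\qquad\sup_T|\langle\nabla p,Je_1\rangle|\lesssim\kappa .$$

For $i\ge2$ we have $|Je_i|\le\theta/b$, so $\Delta=1+\langle e_1,Je_1\rangle+O(\theta/b)$. Thus $|\langle e_1,Je_1\rangle|\lesssim\kappa$. The component $v$ of $Je_1$ orthogonal to $e_1$ then satisfies $\sup_T|\langle\nabla p,v\rangle|\lesssim\kappa$.

**Step 3: Shear changes the density.** Suppose $v\ne0$, and consider the line in direction $v$ through the center $z_0$ of $T$. The function $p-p(z_0)$ is admissible. Since $p$ has Gaussian decay, its absolute value reaches $p(z_0)/2\gtrsim1$ within distance $CR$ along this line. By Lemma A.2(1), it is $\gtrsim b^\ell$ in absolute value somewhere within distance $b$ of $z_0$.

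That part of the line lies in $T$, so the mean value theorem gives $\sup_T|\langle\nabla p,v\rangle|\gtrsim b^\ell|v|$. Hence $\|J\|\lesssim b^{-\ell}\kappa$, as required. ∎

### C.2 Proof of Theorem 4.1

Let $\theta(b)$ be the supremum of $|u|$ over all cells of breadth at least $b$, and put $\tau=\rho^{\alpha/3}$. We show that, for $b\le1$ and $b'=b/K^C$,
$$\theta(b)\lesssim b^{-C}\big(\rho+\tau\,\theta(b')\big). \tag{C.3}$$

**Step 1: A random segment.** Fix a cell $\Gamma$ of breadth at least $b$, with box $T$. Draw $z$ uniformly from $T$. Independently, draw $y$ uniformly from the cube inscribed in $B_*$ that has the same axes. Put $x_t=(1-t)z+ty$. With suitable constants, each of the following events fails with probability at most $1/6$.

*(a) The segment misses every cell of breadth less than $b'$.* Project such a cell onto the plane of its two shortest axes. The image lies in a disc of radius $Cb'$. This plane contains a unit vector orthogonal to the shortest axis of $T$, and the coordinate of $z$ along it has density at most $C/b$. So, except with probability $C\gamma$, the projection of $z$ is at distance at least $\gamma b$ from the center of the disc.

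In that case the segment can meet the cell only if the projection of $y$ lies in a strip of width $CRb'/(\gamma b)$ determined by $z$. This has probability $\lesssim b'/(\gamma b)$. Take $\gamma=c/N^2$, then $b'=b/K^C$, and sum over the cells.

*(b) For every cell, the component of $z-y$ along its shortest axis is $\gtrsim1$ in absolute value.* Every one-dimensional marginal of $y$ has density $\lesssim1$, so a union bound applies.

*(c) The set of $t\in[0,1]$ for which $x_t$ lies in no cell has measure $\lesssim b^{-d}\rho$.* The coordinates of $x_t$ are independent. The first has density $\lesssim1/t$, and the others have densities $\lesssim1/b$. The expected measure is therefore at most $\rho+K^Cb^{-d}\varepsilon\log(1/\rho)\lesssim b^{-d}\rho$. Apply Markov's inequality.

**Step 2: Integration along the segment.** Suppose (a)–(c) hold, and put $v=z-y$. For a cell $\Gamma'$, let $J'$ be the gradient of $u$, let $r'$ be the thickness, and let $t'$ be the measure of $\{t:x_t\in\Gamma'\}$. Since $u$ is Lipschitz,
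$$|\langle u(z)-u(y),v\rangle|\lesssim b^{-d}\rho+\sum_{\Gamma'}t'\,|\langle J'v,v\rangle| .$$
By (a), only cells of breadth at least $b'$ contribute.

If $r'<\tau$, then $t'\lesssim r'$ by (b). Lemma C.1 bounds the term by $K^Cb^{-C}(\rho+\tau\theta(b'))$.

If $r'\ge\tau$, the cell contains a ball of radius $\tau\ge C_1\omega$. By (B.3),
$$\|J'+J'^\top+J'^\top J'\|\lesssim\tau^{-a_1}\varepsilon\lesssim\rho .$$
Moreover, $\|J'\|^2\le\theta_*\theta(b')/\tau^2\lesssim\tau\theta(b')$ by (C.1). Thus $|\langle J'v,v\rangle|\lesssim\rho+\tau\theta(b')$.

Using (B.5) for $u(y)$, we conclude that
$$|\langle u(z),z-y\rangle|\lesssim b^{-C}(\rho+\tau\theta(b'))$$
on at least half of the box from which $(y,z)$ was drawn. The inner product is a quadratic polynomial on that box. By the polynomial Remez inequality [2], its supremum on the box is at most a constant times its supremum on any subset of half the volume. Varying $y$ now bounds $|u(z)|$ on $T$. Since $u$ is affine on $\Gamma$, this proves (C.3).

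**Step 3: Iteration.** Iterate (C.3) $\lceil3/\alpha\rceil$ times. Since $\tau^{3/\alpha}=\rho$ and $\theta_*\le1$, we obtain $\theta(b)\lesssim b^{-C}\rho$.

Cells of breadth less than $b$ have total volume $\lesssim b^2$. For $b=K^{-C}$, these cells, $S^c$ and $B_R^c$ each have $P$-probability at most $\delta/3$. Almost everywhere else, $|u|\lesssim\rho$. Since $K\le(N/\delta)^C$, the theorem follows. ∎

## D Proofs for Results in Section 5

### D.1 Proof of Theorem 5.1

We use the likelihood argument of Wong and Shen [15], with a finite family of upper functions as in [14]. Constants depend only on $d,k,L$.

**Step 1: Pulling back the likelihood.** For a candidate $(Q,g)$, let $\tilde q(z)$ be its likelihood at $f(z)$ multiplied by $\mathrm{Jac}\,f(z)$. Its likelihood ratio against the truth is almost surely $\prod_i\tilde q(Z_i)/p(Z_i)$, and $\int\sqrt{p\tilde q}=1-H^2(\mu,\nu)$. Assumptions 2.1 and 2.2 give the envelope $\tilde q(z)\le Ce^{-c|z|^2}$.

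The function $\tilde q$ is supported on the at most $N^2$ sets $\{z\in U_i:f(z)\in g(V_j)\}$. Each of them either lies in a hyperplane or equals $U_i\cap A_{ij}^{-1}(V_j)$. In the second case it is an intersection of at most $2N$ halfspaces, and $\tilde q\le q_{ij}$ on it, with equality almost everywhere.

**Step 2: Upper functions.** Take $R=C\sqrt{\log n}$. Inside $B_R$, these hyperplanes, halfspaces and Gaussian mixtures are described by $CN^3$ parameters of size $O(R)$. Round them to a grid of mesh $(nN)^{-C}$. Enlarge each rounded halfspace, and raise each rounded mixture, by the rounding error. Use the envelope on a thin slab around each rounded hyperplane and outside $B_R$.

The sum of these terms is a function $U\ge\tilde q$ with $\int(U-\tilde q)\le n^{-2}$. It belongs to a fixed family of cardinality at most $\exp(CN^3\log(nN))$.

**Step 3: A union bound.** If $U$ arises from a candidate with $H^2>t$, then $\int\sqrt{pU}\le1-t+1/n$. Markov's inequality for the square root gives
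$$\mathbb P\Big\{\prod_iU(Z_i)/p(Z_i)\ge e^{-1}\Big\}\le e^{2-nt}.$$
Hence $H^2(\mu,\hat f_\#\hat P)\le CN^3\log(nN)/n$ with probability at least $1-1/n$. Apply Theorem 4.1, and Theorem 3.1 with $m=1$. ∎

### D.2 Proof of Theorem 5.2

The variables $T_\beta(X)$ have means $\int x^\beta d\mu$ and uniformly bounded variances. By Chebyshev's inequality, all the empirical averages are within $\sqrt{\log n/n}$ of their means with probability at least $1-C/\log n$. On this event the moments of $\mu$ and $\hat f_\#\hat P$ up to degree $m$ differ by $O(\sqrt{\log n/n})$.

Theorem 3.2 gives $\|\mu-\hat f_\#\hat P\|_{-m}\le Cn^{-1/2}\log^Cn$. The three conclusions follow from Theorem 3.1, where in part (2) we choose $R$ with $P(B_R^c)\le\delta$. ∎

## E Proofs for Results in Section 6

Padding the decoders with zeros reduces both theorems to $D=d$. Let $\gamma$ be the standard Gaussian law. Write $x'=(x_1,x_2)$, and let $\mathsf R_\theta$ rotate $x'$ by the angle $\theta$.

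For $t\ge0$ and $0<w\le1$, define the *twist* $\Psi_{t,w}$. It fixes $x_3,\dots,x_d$ and sends
$$x'\longmapsto x'+(\mathsf R_\theta-I)\,\mathrm{clip}\big(x',(x_3-t)_+/w\big),$$
where $\mathrm{clip}(x',s)$ truncates both coordinates to $[-s,s]$.

The twist has ten pieces and fixes the origin, and $\Psi_{t,w}-\mathrm{id}$ is $(3\theta/w)$-Lipschitz. It is the identity when $x_3\le t$, and it equals $\mathsf R_\theta$ when $x_3\ge t+w\|x'\|_\infty$. We call the set between these two the *wall*. Our decoders are inverses of twists or of compositions of twists.

**Lemma E.1 (Separation).** Let $\Psi_0,\Psi_1$ be homeomorphisms of $\mathbb R^d$ such that the laws of $\Psi_0^{-1}(Z)$ and $\Psi_1^{-1}(Z)$ are within $1/200$ of $\gamma$ in total variation. Suppose both maps are the identity on $\{x_3<0\}$. Suppose also that they equal $\mathsf R_{\theta_0}$ and $\mathsf R_{\theta_1}$, with $\theta_0,\theta_1\in[0,1]$, on a common set of Gaussian measure at least $0.3$. Then no map $G$ has $\mathrm{err}_{1/10}(G)<c|\theta_0-\theta_1|$ for both decoders $\Psi_0^{-1}$ and $\Psi_1^{-1}$, where $c=c(d)>0$.

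*Proof.* Suppose both errors are below a sufficiently small $s$. Then there are affine maps $A_0,A_1$ with $|A_iG(x)-\Psi_i(x)|\le s$ for $i=0,1$, outside a set of Gaussian measure $0.21$.

The remaining points of $\{x_3<0\}$ include the vertices of a bounded simplex of volume at least $c$. At these vertices, $A_0G$ and $A_1G$ are both within $s$ of the identity. Hence $A_0$ is invertible, and $A_1A_0^{-1}=\mathrm{id}+O(s)$ on bounded sets.

The remaining points of the rotated set include a bounded $x$ with $|x'|\ge c$. At this point $|\mathsf R_{\theta_0}x-\mathsf R_{\theta_1}x|\le Cs$, so $|\theta_0-\theta_1|\le Cs$. ∎

### E.1 Proof of Theorem 6.1

Put $r=c_0(\log n/n)^{1/3}$, $\theta=r/8$ and $M=\lfloor1/(4\sqrt r)\rfloor$. Let $\Psi_0=\mathrm{id}$ and $\Psi_j=\Psi_{j\sqrt r,\,r}$ for $1\le j\le M$. The decoders $\Psi_j^{-1}$ satisfy Assumption 2.2 with $L=2$ and $N=10$.

The likelihood ratio of the $j$th model against $\gamma$ is
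$$\mathcal L_j(x)=e^{(|x|^2-|\Psi_j(x)|^2)/2}\det\nabla\Psi_j(x).$$
It equals one outside the wall. Inside the wall, $|\Psi_j(x)-x|\le\theta|x'|$, and the gradient is block triangular with determinant $1+O(\theta)$. Thus $|\mathcal L_j-1|\le C\theta(1+|x'|^2)e^{2\theta|x'|^2}$ there.

The wall has height $r\|x'\|_\infty$ above $x'$, and distinct walls meet only where $\|x'\|_\infty\ge r^{-1/2}$. The quantities $\chi_{ij}=\mathbb E_\gamma(\mathcal L_i-1)(\mathcal L_j-1)$ therefore satisfy
$$\chi_{jj}\le Cr^3,\qquad|\chi_{ij}|\le Ce^{-c/r}\quad(i\ne j).$$

Consider the uniform mixture of the $M$ alternative laws of the sample. Its likelihood ratio against $\gamma^{\otimes n}$ has second moment
$$\frac1{M^2}\sum_{i,j}(1+\chi_{ij})^n\le\frac{e^{Cnr^3}}M+\exp(Cne^{-c/r}).$$
Since $M\ge n^{1/7}$ for large $n$, this bound tends to one if $Cc_0^3\le1/10$. The mixture is thus within $o(1)$ of the null in total variation.

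Lemma E.1 applies to $\Psi_0$ and each $\Psi_j$, with the rotated set $\{x_3\ge1/2,\ |x'|\le r^{-1/2}\}$. An output with error below $cr$ under the null therefore has error at least $cr$ under every alternative. The failure probabilities under the null and under the mixture sum to at least $1-o(1)$. ∎

A single twist has $H^2\le Cr^3$ and $\mathrm{TV}\le Cr^2$ from the null, while the identity encoder has error at least $cr$ for it. Hence neither exponent in Theorem 4.1 can be increased.

### E.2 Proof of Theorem 6.2

Constants may depend on $m$ and $\sigma$. Put $r=n^{-3/m}$ and $\theta=2^{-m-3}r$.

**Step 1: Two stacks of twists.** For $S\subset\{1,\dots,m\}$, put
$$t_S=\sqrt r\sum_{i\in S}2^i,\qquad w_S=r|S| .$$
Let $\Psi_1$ be the composition of the twists $\Psi_{t_S,w_S}$ with $|S|$ odd. Let $\Psi_0$ be the composition of those with $|S|$ even and positive. In each stack, apply the twists in decreasing order of $t_S$.

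Both maps are 2-bi-Lipschitz and have at most $10^{2^m}$ pieces. Both are the identity on $\{x_3<0\}$. On $\{x_3\ge1/2,\ |x'|\le c/\sqrt r\}$ they are rotations by $2^{m-1}\theta$ and $(2^{m-1}-1)\theta$, respectively.

**Step 2: The densities.** Let $\phi$ denote the standard Gaussian density in any dimension. A single twist changes the density of $\gamma$ by
$$\Phi\big(x',(x_3-t)/w\big)\,\phi(x_3,\dots,x_d).$$
The profile $\Phi(x',s)$ depends on $\theta$ but not on $t$ or $w$. It vanishes unless $0\le s\le\|x'\|_\infty$, and it is bounded by $Ce^{-|x'|^2/4}$.

The positions $t_S$ are at least $2\sqrt r$ apart. So, when $|x'|\le c/\sqrt r$, a stack acts as at most one twist followed by an exact rotation. Its change of density is therefore the sum of the changes of its twists, up to an $L^1$ error $Ce^{-c/r}$. In particular, both noiseless laws are within $O(r)$ of $\gamma$, and Lemma E.1 applies.

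**Step 3: Cancellation after convolution.** Let $\mathcal D(t,w)\in L^1$ be the change due to one twist, convolved with the noise density $\phi_\sigma$. Write $x''=(x_4,\dots,x_d)$. Substituting $x_3=t+ws$ gives
$$\mathcal D(t,w)(y)=w\int\Phi(x',s)\,\phi(t+ws,x'')\,\phi_\sigma\big(y-(x',t+ws,x'')\big)\,dx'\,ds\,dx''.$$
This formula defines an $L^1$-valued function on $[0,1]^2$ with bounded derivatives up to order $m$. It satisfies $\mathcal D(t,0)=0$.

The empty set may thus be added to the even stack without changing its sum. Up to sign and an error $Ce^{-c/r}$, the two noisy densities differ by
$$\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\mathcal D(t_S,w_S).$$
This is a finite difference of order $m$ with increments $(2^i\sqrt r,r)$, so its $L^1$ norm is at most $Cr^{m/2}=Cn^{-3/2}$.

The laws of the two samples are therefore within $Cn^{-1/2}$ in total variation. By Lemma E.1, every estimator has error at least $c\theta$ with probability at least $1/2-o(1)$ under one of the two models. ∎
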